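# Optimal Rates of Descent in the Fermat Location Problem

Claude

*Autonomous unpublished manuscript*

*In the Fermat location problem one seeks the point M that minimizes a weighted sum of distances to given vertices. Ostresh showed that any step into a certain ball about the Weiszfeld iterate is a descent step, and hoped that this would help to justify very fast nongradient algorithms. This paper determines how fast such algorithms can be near M, when the vertices span $E^n$, $n\ge2$, and M is not a vertex. Let $\rho=\beta_1\ge\dots\ge\beta_n$ be the eigenvalues of the derivative of the Weiszfeld transformation at M, and let h be the harmonic mean of the numbers $1-\beta_j$. We prove: (1) among iterations that stay in the ball and are differentiable at M, the least possible convergence ratio is exactly $\max(0,1-2h)$. In the plane this is $(2\rho-1)^2$, the square of the ratio of the doubled Weiszfeld step, and an explicit rotation of that step attains it; (2) admitting Ostresh's vertex deletions as well leaves a lower bound of $1-2h/(1-\sigma)$ for such iterations, with an explicit $\sigma\le1/2$; (3) without differentiability, quadratic convergence is possible within the ball. Apart from one isotropic planar case, the least number of steps needed to reach M from nearby is found to within two. Finally, the nearest-vertex procedure whose merit Ostresh left open is shown to converge to nonoptimal points from asymptotically at least half of the starts near M, whenever M has a unique nearest vertex.*

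The Fermat location problem asks where to place one facility so that the weighted sum of its distances to $m$ given points is least. The classical method is the iteration of WEISZFELD.[12] KATZ[6] showed that it converges linearly when the optimum is not one of the given points. Its ratio $\rho$ depends on the data and can be arbitrarily close to 1.

The usual remedy is a longer step. OSTRESH[10] proved that the step may be doubled without loss of descent. Step multipliers were studied further by DREZNER[3] and, through an eigenvalue analysis for three points, by VENCESLAU ET AL.[11] No multiplier between 0 and 2 gives a ratio below $2\rho-1$. Faster methods exist, but they rest on other arguments. BECK AND SABACH[1] accelerate a smoothed problem, GÖRNER AND KANZOW[4] globalize Newton's method, and COHEN ET AL.[2] obtain nearly linear running time by an interior point method.

In Ref. [9] Ostresh enlarged the segment of safe steps to a whole ball, and added a polytope of further steps obtained by deleting vertices. His aim was a descent proof for fast methods that do not follow the gradient. As far as I know, it has not been determined what speed this freedom permits on a given problem. We find the exact answer for differentiable iterations in the ball, when the optimum is not a vertex. For fixed dimension $n$ and $\rho$ near 1, they can be about $n$ times as fast as the doubled step, and no faster. We then examine what deletion and nondifferentiability add. The purpose is to measure the reach of Ostresh's theorems, and no advantage over Newton's method is claimed.

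One idea is borrowed from the theory of diffusions. HWANG, HWANG-MA AND SHEU[5] and LELIÈVRE, NIER AND PAVLIOTIS[7] found the antisymmetric perturbation of a linear drift that gives the fastest decay. The proof in Ref. [7] combines a trace bound with a basis in which a symmetric matrix has constant diagonal. Both devices are used in Section 2. They apply because the ball condition is linear in the *inverse* of the matrix that sends errors to steps.

## 1. FORMALIZATION

Let $A_1,\dots,A_m$ be distinct *vertices* whose affine hull is $E^n$, $n\ge2$, and let $w_1,\dots,w_m$ be positive weights. The function $f(P)=\sum_j w_j|P-A_j|$ has a unique minimum point $M$. **Throughout, $M$ is assumed not to be a vertex.** (An optimal vertex can be recognized by a finite test; see Ref. [9], Theorem 1.)

For $P$ not a vertex put $d_j=|P-A_j|$, $u_j=(P-A_j)/d_j$, and

$$G(P)=\sum_j w_ju_j,\qquad s(P)=\sum_j \frac{w_j}{d_j},\qquad B(P)=\frac1{s(P)}\sum_j\frac{w_j}{d_j}\,u_ju_j^{\mathsf T}.$$

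The gradient of $f$ is $G$, and its Hessian is $s(P)(I-B(P))$. The matrix $B(P)$ is positive definite with trace 1, so its eigenvalues lie in $(0,1)$. Write $B=B(M)$ and $D=I-B$. Let $\rho=\beta_1\ge\dots\ge\beta_n$ be the eigenvalues of $B$, with orthonormal eigenvectors $v_1,\dots,v_n$, and set

$$h=n\Big/\sum_{j=1}^n\frac1{1-\beta_j}.$$

The Weiszfeld transformation is $W(P)=P-g(P)$, where $g=G/s$. Since $G(M)=0$,

$$g(M+e)=De+O(|e|^2),\qquad W(M+e)=M+Be+O(|e|^2).\tag{1}$$

*Ostresh's ball* $\mathcal B(P)$ is the closed ball with center $W(P)$ and radius $|g(P)|$. Thus $P+d\in\mathcal B(P)$ iff the inequality

$$|d|^2+2\theta\, d\cdot g(P)\le0\tag{2}$$

holds with $\theta=1$. A move from $P$ to a point of $\mathcal B(P)$ is a *ball step*.

Let $K$ be a proper subset of the indices, $J$ its complement, and $w_K=\sum_{k\in K}w_k$. Let $G_J$ and $s_J$ be the sums $G$ and $s$ restricted to $J$. Call $K$ *deletable* at $P$ if $|G_J(P)|\ge w_K$. The corresponding step is

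$$d_K=-2\,\frac{|G_J|-w_K}{s_J}\,\frac{G_J}{|G_J|},\tag{3}$$

taken as 0 if $G_J=0$. *Ostresh's hull* $H(P)$ is the convex hull of $P$ and all points $P+d_K$ with $K$ deletable.

**THEOREM 1** (Ostresh,[9] Theorem 3 and Lemma 2). *Let $P$ not be a vertex. If $Q\in\mathcal B(P)$ and $Q\ne P$, then $f(Q)<f(P)$. If $Q\in H(P)$, then $f(Q)\le f(P)$.*

Our algorithms start in the set $\Omega=\{P: f(P)<\min_j f(A_j)\}$, which contains $M$ and no vertex. Ostresh's step away from the best vertex supplies such a start; compare Refs. [1] and [4].

A *scheme* is a transformation $T$, defined near $M$, which fixes $M$ and is differentiable at that one point. Every rule $T(P)=P-S(P)g(P)$ with a matrix $S(P)$ continuous at $M$ is a scheme. This includes the lengthened Weiszfeld steps and Newton's method, but in general not methods with exact line searches. The *rate* of a scheme is the spectral radius of $T'(M)$, so a smaller rate is better. The following standard fact (compare ORTEGA AND RHEINBOLDT,[8] Chapter 10) justifies the name.

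**LEMMA 1.** *Let $T$ be a scheme of rate $\tau$ that does not increase $f$, and let $P_{r+1}=T(P_r)$.*

(a) *If $P_r\to M$, then $\limsup|P_r-M|^{1/r}\le\tau$.*

(b) *We have $\liminf|P_r-M|^{1/r}\ge\tau$ for all $P_0$ within distance $\delta$ of $M$, outside a set whose relative volume tends to 0 with $\delta$.*

*Proof.* Put $L=T'(M)$. For (a), use norms in which $\|L\|$ is arbitrarily close to $\tau$.

For (b), assume $\tau>0$. Write $P-M=x+y$, where $x$ lies in the invariant subspace belonging to the eigenvalues of modulus $\tau$, and $y$ in that belonging to the others. There are norms and numbers $a<b<\tau$ with $\|Lx\|\ge b\|x\|$ and $\|Ly\|\le a\|y\|$.

Fix $\kappa>0$. On the cone $\|y\|<\kappa\|x\|$ the error of linearization is $o(\|x\|)$, so near $M$ the cone is mapped into itself. A sequence that starts close enough to $M$ stays close, because $f$ does not increase. If it starts in the cone, it therefore remains there.

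If such a sequence converges to $M$, then $x_{r+1}=Lx_r+o(\|x_r\|)$ and $x_r\neq0$. Using norms for which $b$ is arbitrarily close to $\tau$ gives the assertion. If it does not converge to $M$, monotonicity of $f$ keeps it away from $M$, and $|P_r-M|^{1/r}\to1$. Here $\tau\le1$, since otherwise we could take $b>1$ and the sequence would leave the neighborhood. Finally, let $\kappa\to\infty$. ∎

## 2. OPTIMAL RATE AND PROOF

**THEOREM 2** (*Rate Theorem*). (a) *Every scheme with $T(P)\in\mathcal B(P)$ for all $P$ near $M$ has rate at least $\max(0,1-2h)$.*

(b) *There is a constant matrix $S$, depending on $B$, such that $T(P)=P-Sg(P)$ lies in $\mathcal B(P)$ for every nonvertex $P$ and has exactly this rate. Its iterates converge to $M$ from every point of $\Omega$.*

*Proof.* (a) Put $X=I-T'(M)$. Insert $P=M+te$ and $d=T(P)-P$ in (2), divide by $t^2$, and let $t\downarrow0$. By (1),

$$|Xe|^2\le2\theta\,Xe\cdot De\qquad\text{for all }e,\tag{4}$$

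with $\theta=1$. Lemma 2 (below) gives the bound.

(b) There is an orthonormal basis in which all diagonal entries of $D^{-1}$ equal their mean $1/h$. Indeed, the quadratic form of $D^{-1}-I/h$ has trace zero and so vanishes on some unit vector. Its restriction to the orthogonal complement again has trace zero, and we continue by induction.

Let $c=\max(1,2h)$. In this basis let $F$ be the lower triangular matrix with $F+F^{\mathsf T}=cD^{-1}$. Its diagonal entries all equal $c/(2h)$. Define

$$S=D^{-1/2}F^{-1}D^{-1/2}.$$

Then $S^{-1}+(S^{-1})^{\mathsf T}=cI$. Hence $S+S^{\mathsf T}=cS^{\mathsf T}S$, and

$$(I-S)^{\mathsf T}(I-S)=I-(c-1)S^{\mathsf T}S.$$

So $I-S$ has norm at most 1. Since $T(P)-W(P)=(I-S)g(P)$, the point $T(P)$ lies in $\mathcal B(P)$.

The derivative $T'(M)=I-SD$ is similar to $I-F^{-1}$, whose only eigenvalue is $1-2h/c=\max(0,1-2h)$. As $S$ is invertible, convergence follows from Lemma 3 (below). ∎

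**LEMMA 2.** *If a matrix $X$ satisfies (4) for some $\theta>0$, then $I-X$ has spectral radius at least $1-2\theta h$.*

*Proof.* If $X$ is singular, then $I-X$ has the eigenvalue 1. Otherwise take $e=X^{-1}v_j$ in (4), obtaining

$$1\le2\theta(1-\beta_j)\,v_j\cdot X^{-1}v_j.$$

Divide by $2\theta(1-\beta_j)$ and sum over $j$. This gives $\operatorname{tr}X^{-1}\ge n/(2\theta h)$. Hence some eigenvalue $\lambda$ of $X$ has $|\lambda|\le2\theta h$, and $|1-\lambda|\ge1-2\theta h$. ∎

**LEMMA 3.** *Let $P_0\in\Omega$, and let $c$ be a positive continuous function on $\Omega$. Suppose that for each $r$ some $Q_r\in\mathcal B(P_r)$ satisfies $|Q_r-P_r|\ge c(P_r)|g(P_r)|$ and $f(P_{r+1})\le f(Q_r)$. Then $P_r\to M$.*

*Proof.* By Theorem 1, $f(P_{r+1})\le f(Q_r)\le f(P_r)$. All the points therefore lie in a compact subset of $\Omega$. Any limit point $(P,Q)$ of the pairs $(P_r,Q_r)$ has $Q\in\mathcal B(P)$ and $f(Q)=f(P)$. Theorem 1 forces $Q=P$. Then $g(P)=0$, so $P=M$. ∎

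The meaning of Theorem 2 is seen by comparison with a scheme that stays in the ball and follows the gradient. There $Xv_1=t(1-\rho)v_1$ for some $t\in[0,2]$, so the rate is at least $1-2(1-\rho)$. A nongradient scheme can spread the slowness of $v_1$ evenly over all $n$ eigenvalues, but the trace prevents it from doing more. For fixed $n$ and $\rho\to1$, the optimal rate is

$$1-2n(1-\rho)+O((1-\rho)^2).$$

**COROLLARY.** *A scheme of rate zero exists in the ball iff $\sum_j(1-\beta_j)^{-1}\le2n$. This holds if $\rho\le1-1/n$, and fails if $\rho\ge1-1/(n+1)$.*

*Proof.* The criterion is $2h\ge1$. If $\rho\ge1-1/(n+1)$, the first term is at least $n+1$ and the others exceed 1. If $\rho\le1/2$, every term is at most 2. If $1/2<\rho\le1-1/n$, use $(1-\beta_j)^{-1}\le1+\beta_j/\rho$ for $j\ge2$. The sum is then at most $n+(n-1)+(1-\rho)/\rho\le2n$. ∎

The matrix $S$ was built from $B(M)$, which is not known in advance. If it is built from $B(\tilde P)$ instead, the steps still lie in the ball and converge. The rate tends to the optimum as $\tilde P\to M$, because $\|S\|\le2$ and the spectral radius is uniformly continuous on bounded sets.

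In the plane the optimum is attained exactly with no knowledge of $M$. Regard points as complex numbers, and define

$$\mu(P)=\frac1{s(P)}\Big|\sum_j\frac{w_j}{d_j}u_j^2\Big|,\qquad \alpha(P)=\arcsin\mu(P).$$

**THEOREM 3.** *For $n=2$ the least rate of a scheme in the ball is $(2\rho-1)^2$. It is attained by*

$$T(P)=W(P)+\exp(2i\alpha(P))\,\bigl(W(P)-P\bigr),\tag{5}$$

*whose iterates converge to $M$ from every point of $\Omega$.*

*Proof.* Here $\beta_2=1-\rho$, so $h=2\rho(1-\rho)$ and $1-2h=(2\rho-1)^2$.

The projection $u_ju_j^{\mathsf T}$ sends $z$ to $(z+u_j^2\bar z)/2$. Hence $B(P)$ has eigenvalues $(1\pm\mu(P))/2$. In particular $\mu(P)<1$ and $\mu(M)=2\rho-1$.

The point (5) is on the boundary of $\mathcal B(P)$. It equals $P-S(P)g(P)$, where $S(P)$ is multiplication by

$$1+\exp(2i\alpha)=2\cos\alpha\,\exp(i\alpha).$$

This factor is continuous and nonzero, so Lemma 3 gives convergence, and $T'(M)=I-S(M)D$. At $M$ we have $\operatorname{tr}D=1$ and $\det D=\frac14\cos^2\alpha$. Therefore

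$$\operatorname{tr}(SD)=2\cos^2\alpha,\qquad\det(SD)=\cos^4\alpha.$$

Both eigenvalues of $T'(M)$ thus equal $\sin^2\alpha=(2\rho-1)^2$. ∎

Geometrically, the doubled Weiszfeld step crosses the ball along the diameter through $P$. Rule (5) crosses it along the chord that makes the angle $\alpha$ with this diameter. It needs one more sum over the vertices, and it squares the rate.

## 3. EXTENSIONS OF THE RATE THEOREM

We first admit deletion. The *share* of a ray from $M$ is the sum of $w_j/(d_js)$, evaluated at $M$, over the vertices on that ray. List the shares of the distinct rays in nonincreasing order, and let $\sigma$ be the second entry. The shares add to 1, so $\sigma\le1/2$.

**THEOREM 4.** *Every scheme with $T(P)$ in the convex hull of $\mathcal B(P)\cup H(P)$ for all $P$ near $M$ has rate at least $1-2h/(1-\sigma)$.*

*Proof.* Let $K$ be deletable at $P$ with $d_K\ne0$, and put $U=G_J/|G_J|$. Then $G\cdot U\ge|G_J|-w_K$, so (3) gives $-2d_K\cdot G\ge s_J|d_K|^2$. Thus $d_K$ satisfies (2) with $\theta=s/s_J$.

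Next we find which nonempty sets are deletable near $M$. If the vertices of $K$ do not lie on a single ray from $M$, then $|G_J(M)|=|\sum_Kw_ku_k|<w_K$, and $K$ is not deletable near $M$. If they do, the vectors $u_k(M)$ have a common value $u$, and $G_J(M)=-w_Ku$. The Hessians of the deleted terms annihilate $u$ at $M$, so

$$|G_J(M+e)|-w_K=-s(M)\,u\cdot De+O(|e|^2).\tag{6}$$

Now let $u$ belong to the first ray in the list, and fix $e$ with $u\cdot De>0$. By (6), for small $t>0$ every nonempty set deletable at $M+te$ lies on one of the other rays. Every deletable set therefore has $s/s_J\le1/(1-\sigma)+o(1)$ as $t\downarrow0$.

The solutions $d$ of (2) form a ball that grows with $\theta$. Hence every step into the convex hull of $\mathcal B\cup H$ satisfies (2) with $\theta=1/(1-\sigma)+o(1)$. In the limit we obtain the inequality in (4), with $\theta=1/(1-\sigma)$, for all $e$ in an open half-space. Both sides are even and continuous in $e$, so it holds for all $e$. Lemma 2 completes the proof. ∎

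We next drop differentiability and allow arbitrary ball steps, even ones chosen with knowledge of $M$. Write $|e|_B^2=e\cdot Be$ and $|e|_D^2=e\cdot De$, and put

$$q(e)=|e|_B^2\big/|e|_D^2.$$

The largest value of $q$ is $\rho/(1-\rho)$. The condition $\beta_n<1/2$ used below fails only when $n=2$ and $B=I/2$. In that case the doubled step has derivative $I-2D=0$ and already converges quadratically.

**THEOREM 5.** *Fix $e\ne0$.*

(a) *If $k<q(e)$, there is $c>0$ such that, for all small $t>0$, no chain of $k$ ball steps from $M+te$ ends within distance $ct$ of $M$.*

(b) *If $\beta_n<1/2$, then for all small $t>0$ some chain of at most $q(e)+2$ ball steps leads from $M+te$ exactly to $M$.*

*Proof.* By (1), the limiting form of (2), with $\theta=1$, for a step from $M+tz$ to $M+tz'$ is $|z'-z|^2+2(z'-z)\cdot Dz\le0$. Since $B+D=I$, this reads

$$|z'-z|_B^2+|z'|_D^2\le|z|_D^2.\tag{7}$$

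(a) Suppose the assertion false. Then along some sequence $t\downarrow0$ there are chains of $k$ steps ending at distance $o(t)$ from $M$. Near $M$ a ball step at most doubles the distance to $M$, so the chains, rescaled by $1/t$, are bounded. A subsequence converges to a chain $e=e_0,\dots,e_k=0$ whose steps satisfy (7). By the Cauchy inequality and summation of (7),

$$|e|_B^2\le k\sum_r|e_{r+1}-e_r|_B^2\le k|e|_D^2.$$

This contradicts $k<q(e)$.

(b) It suffices to find a chain from $e$ to 0 satisfying (7) strictly at each step, for the points $M+te_r$ then form a chain of ball steps when $t$ is small. The step from $z$ to 0 is strict iff $q(z)<1$. We may therefore assume $q(e)\ge1$.

Since $q(v_n)<1$, the vectors $e$ and $v_n$ span a plane. On this plane the quadratic form of $B$ has eigenvalues $b_1\ge b_2$ with $b_1+b_2\le1$. Choose coordinates on the plane in which the form of $D$ is the identity and that of $B$ is $\operatorname{diag}(a,b)$. Then $a=b_1/(1-b_1)$ and $b=b_2/(1-b_2)$, so

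$$a\ge1>b,\qquad ab\le1.$$

Put $z(\psi)=(\cos\psi,\sin\psi)$. After changing signs of coordinates, $e$ is a positive multiple of $z(\psi_0)$ with $0\le\psi_0<\pi/2$.

Let $0\le\psi<\psi'\le\pi/2$. Let $q$ and $q'$ be the values of $q$ at $z(\psi)$ and $z(\psi')$, and suppose $q\ge1$. Put $p=a\cos\psi\cos\psi'+b\sin\psi\sin\psi'\ge0$, so that

$$p^2=qq'-ab\sin^2(\psi'-\psi).$$

The step from $z(\psi)$ to $\lambda z(\psi')$ satisfies (7) strictly iff $(q'+1)\lambda^2-2p\lambda+q-1<0$. With $\lambda=p/(q'+1)$, this says $p^2>(q-1)(q'+1)$, which also makes $\lambda$ positive. As $ab\le1$, it is enough that

$$q-q'+\sin^2(\psi'-\psi)<1.\tag{8}$$

Since (7) is homogeneous, such steps can be strung together.

Choose $\eta\in(0,1)$ with $q(e)/\eta<\lfloor q(e)\rfloor+1$. As long as $q\ge1$, advance $\psi$ so that the left side of (8) equals $\eta$. If no such angle exists, advance to $\pi/2$, where $q=b<1$.

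Suppose that $q\ge1$ still holds after $l$ steps. Adding the $l$ equations gives

$$l\eta\le q(e)-1+\sum_{r<l}\sin^2(\psi_{r+1}-\psi_r)\le q(e),$$

because $\sin^2x+\sin^2y\le\sin^2(x+y)$ when $x,y\ge0$ and $x+y\le\pi/2$. Thus $l\le\lfloor q(e)\rfloor$. After at most $\lfloor q(e)\rfloor+1$ steps we have $q<1$, and one more step reaches 0. ∎

The chain in (b) uses $M$. We now give an algorithm in the same spirit that uses only the data. At $P\in\Omega$ let $\beta(P)$ be the least eigenvalue of $B(P)$, and let $v$ be any corresponding unit eigenvector with $v\cdot g(P)\ge0$. Let $Z$ be the result of two Newton steps for $f$ from $P$. Form

$$Q=W(P)+\sqrt{1-\beta(P)^2}\;|g(P)|\,v,\qquad Y=Z+|P-Z|^2v.$$

*Move to $Y$ if it is defined, lies in $\mathcal B(P)$, and has $f(Y)\le f(Q)$. Otherwise move to $Q$.*

The step to $Q$ turns the error toward directions from which the ball contains $M$. The point $Y$ misses $M$ deliberately, so that the next error again has such a direction.

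**THEOREM 6.** *Let $\beta_n<1/2$. From every $P_0\in\Omega$ this algorithm takes only ball steps, converges to $M$, and satisfies $|P_{r+1}-M|=O(|P_r-M|^2)$ as $r\to\infty$.*

*Proof.* We have $Q\in\mathcal B(P)$ and $|Q-P|\ge(1-\sqrt{1-\beta(P)^2})|g(P)|$. So every step is a ball step, and Lemma 3 gives convergence. We may assume that no iterate equals $M$.

Put $\beta=\beta_n$ and $\gamma=\sqrt{1-\beta^2}$, and let $V$ be the eigenspace of $B$ for $\beta$. Write $P-M=e=x+y$ with $y\in V$ and $x\perp V$, and likewise $Q-M=x'+y'$. As $e\to0$, the vector $v$ is within $o(1)$ of a unit vector $\bar v\in V$. The condition $v\cdot g\ge0$ gives $\bar v\cdot y\ge-o(|e|)$. By (1), $Q-M=Be+\gamma|De|\bar v+o(|e|)$, and so

$$|x'|\le\rho|x|+o(|e|),\qquad |y'|^2\ge\beta^2|y|^2+\gamma^2|De|^2-o(|e|^2).\tag{9}$$

In particular $|y'|$ and $|Q-M|$ are both of exact order $|e|$. The Hessian at $M$ is positive definite, so $Z-M=O(|e|^4)$, and

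$$Y-M=|e|^2(\bar v+o(1)).\tag{10}$$

On $V$ the ratio $|Be|/|De|$ equals $\beta/(1-\beta)<1$. It is therefore bounded away from 1 on some cone $\mathcal C=\{|x|\le c|y|\}$ with $c>0$. For small $e\in\mathcal C$, (1) and (10) show that $Y\in\mathcal B(P)$. Also $f(Y)-f(M)=O(|e|^4)$, whereas $f(Q)-f(M)$ has exact order $|e|^2$. Hence $Y$ is accepted.

By (10), whenever $Y$ is accepted near $M$, the next error lies in $\mathcal C$. So if a sufficiently late error lies in $\mathcal C$, or a sufficiently late step goes to $Y$, all further steps go to $Y$, and (10) proves the theorem.

Otherwise all late steps go to $Q$, and all late errors lie outside $\mathcal C$. The second fact gives $|e|=O(|x|)$. The first, applied to the preceding step, gives $|e|=O(|y|)$. Then (9) yields $|x'|\le(\rho+o(1))|x|$ and $|y'|\ge(\nu-o(1))|y|$, where

$$\nu^2=\beta^2+(1-\beta^2)(1-\beta)^2>(1-\beta)^2\ge\rho^2.$$

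Thus $|x|/|y|\to0$, and the errors enter $\mathcal C$, a contradiction. ∎

Differentiability therefore cannot be omitted from Theorem 2. Ostresh's ball does contain superlinearly convergent algorithms. When $2h<1$, however, no iteration in the ball that is differentiable at $M$ converges superlinearly from all nearby starts, by Lemma 1(b).

## 4. EXAMPLES

For the first example, place unit weights at the four points $(\pm3,\pm1)$. Then $M=0$, $B=\operatorname{diag}(0.9,0.1)$, and $\sin\alpha(M)=0.8$. Rule (5) has derivative

$$T'(M)=\begin{bmatrix}0.928&0.864\\-0.096&0.352\end{bmatrix},$$

with the double eigenvalue $0.64$. Table I compares the three iterations.

**TABLE I. Rates for the first example**

| Iteration | Rate | Asymptotic steps per decimal digit |
|---|---|---|
| Weiszfeld | 0.90 | 21.9 |
| Doubled step | 0.80 | 10.3 |
| Rule (5), optimal among schemes in the ball | 0.64 | 5.2 |

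Along the first axis $q=9$. By Theorem 5, the shortest chain of ball steps from $(t,0)$ to $M$ has 9, 10 or 11 steps, for every small $t>0$.

The second example shows that the term $\sigma$ in Theorem 4 is needed and is correct to first order. Let $m$ be large and even. Place unit weights on the unit circle, in the directions of the vectors $(2\cos(2\pi j/m),\sin(2\pi j/m))$, $j=1,\dots,m$. Then $M=0$ and $\sigma=1/m$, and adjacent directions differ by at most $\omega=4\pi/m$. As $m\to\infty$, $\rho$ tends to the mean of $4\cos^2t/(4\cos^2t+\sin^2t)$, which is $2/3$. Hence $\mu=2\rho-1\to1/3$.

Put $\theta=1/(1-\sigma)$, $P=M+e$, and $g=g(P)$. By (3) and (6), for each $k$ the set $H(P)-P$ contains a point

$$2\theta\max(0,-u_k\cdot g)\,u_k+O(|e|^2),$$

with $u_k$ taken at $M$. (Use the point 0 if $\{k\}$ is not deletable.) The leading terms, together with 0, lie on the circle with center $-\theta g$ and radius $\theta|g|$. By the inscribed angle theorem they divide it into arcs of angle at most $2\omega$. So $H(P)-P$ contains the concentric disk of radius $\theta|g|\cos\omega-O(|e|^2)$.

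Let $\alpha=\alpha(M)$, $S=1+\exp(2i\alpha)$, and $\kappa=1-\omega^2$. Consider $T(P)=P-\kappa\theta Sg(P)$. Its step lies at distance $\theta|g|\,|1-\kappa S|$ from the center of the disk, and for large $m$,

$$|1-\kappa S|^2=1-4\kappa\omega^2\cos^2\alpha<\cos^2\omega.$$

Thus $T(P)\in H(P)$ near $M$. By the calculation in Theorem 3, its rate is

$$1-\kappa\theta(1-\mu^2)=1-\frac{2h}{1-\sigma}+O(m^{-2}).$$

Deletion here lowers the optimal rate by an amount of order $1/m$, and Theorem 4 is exact up to $O(m^{-2})$.

Finally, consider the procedure with which Ref. [9] closes. At each iterate one finds the nearest vertex $A_k$ and sets $K=\{k\}$. If $\varphi(P)=|G_J(P)|-w_k$ is positive, one moves to $P'=P+\frac12d_K$. Ostresh asked whether this substantially improves the rate of convergence. Because it switches between rules, Theorem 4 need not apply. In fact the procedure can lose convergence to $M$ altogether, whatever is done when the test fails.

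**THEOREM 7.** *Suppose that $M$ has a unique nearest vertex. Among the starting points within distance $\delta$ of $M$, a fraction at least $\frac12-o(1)$ by volume, as $\delta\to0$, yields sequences that pass the test at every step and converge to a point other than $M$.*

*Proof.* Near $M$ the nearest vertex $A_k$ does not change. Put $u=u_k(M)$. By (3) and (6), when $\varphi(P)>0$,

$$P'-P=\frac{\varphi(P)}{s_J(M)}\bigl(u+O(|P-M|)\bigr),\qquad \nabla\varphi(M)=-s(M)Du.$$

The mean value theorem gives $\varphi(P')=\varphi(P)(1-a+O(|P-M|))$, where, with all quantities taken at $M$,

$$a=\frac{s\,u\cdot Du}{s_J}=\frac1{s_J}\sum_{j\in J}\frac{w_j}{d_j}\bigl(1-(u_j\cdot u)^2\bigr).$$

Here $a>0$ because $D$ is positive definite, and $a<1$ because $\sum_Jw_ju_j\cdot u=-w_k\ne0$.

Fix $\varepsilon>0$. Let $P_0=M+e$, where $u\cdot De\le-\varepsilon|e|$ and the component of $e$ orthogonal to $u$ has length at least $\varepsilon|e|$. For small $e\neq0$, (6) gives $0<\varphi(P_0)=O(|e|)$. By induction, $0<\varphi(P_{r+1})\le(1-a/2)\varphi(P_r)$, and the path has total length $O(|e|)$. It therefore stays where these estimates hold, and it converges.

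Every step has direction $u+O(|e|)$. So the component of the error orthogonal to $u$ changes by only $O(|e|^2)$ in all, and the limit is not $M$. As $\varepsilon\to0$, the directions considered exhaust a hemisphere up to a null set. ∎

Theorem 7 applies to the first example of Ref. [9], where $(-1,0)$ is the only vertex nearest to $M\approx(-0.0978,0)$. It does not apply to the symmetric example on which the procedure was illustrated there, in which four vertices are equally near the optimum.
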